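# LOCAL MINIMAX MEAN SQUARED ERROR FOR AN EXCESS DISTRIBUTION FUNCTION THAT IS SMOOTH IN THE THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shimokihara and Maesono (2018) found that the kernel estimator of the excess distribution function $H_u(x)$ has the same leading variance $V/n$ as the empirical estimator. We ask how far $V$ can be lowered, for fixed $u$ and $x$, when the curve $v\mapsto H_v(x)$ has known Hölder smoothness $s\ge1$ over a range of thresholds made up of whole periods of length $x$. Suppose that the absolutely continuous part of the hazard is bounded, and is bounded away from zero on $(u,u+x]$. Suppose also that the singular part has Hölder exponent $a$ and covering exponent $d$, where $0\le a\le d<1$. If $d<2(s-a)/(2s+1-3a)$, the local minimax constant over such distributions is an explicit number $V^*$, which can be an arbitrarily small fraction of $V$. If $d$ exceeds this value and the distribution is continuous, the constant is $V$. A similar dichotomy holds for smooth positive hazard rates that oscillate at frequency $n^\gamma$, $0<\gamma<1$. One estimator attains all of these constants. The boundary cases remain open.

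## 1. Introduction

Consider a random sample $X_1,\dots,X_n$ from a distribution function $F$, and write $S=1-F$ and $S_-(t)=S(t-)$. The excess distribution function over a threshold $v$ is

$$H_v(x)=\frac{F(v+x)-F(v)}{S(v)}.$$

We fix $x$ and take it as the unit of length. For a fixed threshold $u$, put

$$q(v)=H_v(1),\qquad H=H(F)=q(u),\qquad p=1-H,\qquad V(F)=\frac{H(1-H)}{S(u)}.$$

Substituting the empirical distribution function $F_n$ for $F$ gives the empirical estimator, whose asymptotic variance is $V/n$. Substituting $\widehat F(t)=\int F_n(t+hz)k(z)dz$ gives the kernel estimator $\widehat H$. We read $0/0$ as $0$.

For a density with four derivatives locally, Shimokihara and Maesono (2018) obtained the mean squared error of $\widehat H$, and its variance term is again $V/n$. This matches what is known for the distribution function itself, where smoothness gives only a second order gain (Azzalini (1981), Golubev and Levit (1996)). Moriyama (2024a, 2024b) later compared kernel and generalized Pareto methods at growing thresholds. We know of no earlier work on the risk when smoothness is required of $q$ instead of $F$.

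The estimator $\widehat H$ itself suggests this requirement. It is a weighted average of empirical estimators of $q(v)$ over $v$ near $u$, so its error formula needs no density.

**Theorem 1.1.** *Let $k$ be a symmetric probability density on $[-1,1]$ with second moment $\mu_2$, and let $h\to0$. Suppose that $S(u)>0$, that $F$ is differentiable at $u$, and that $q$ is twice differentiable at $u$. Then*

$$E(\widehat H-H)^2=\frac{V(F)}n+\frac{\mu_2^2}{4}\left\{q''(u)-\frac{2q'(u)F'(u)}{S(u)}\right\}^2h^4+o\left(\frac1n+h^4\right).$$

PROOF. This and all later proofs are in Section 3.

For smooth $F$ the expression in braces equals $\{(qS)''-qS''\}/S$, and we recover the formula of Shimokihara and Maesono. We now show that $V$ need not be the best possible constant, and we find the constant that is.

Let the thresholds range over $[0,m]$, where $m\ge1$ is an integer and $u\in\{0,\dots,m\}$. Put $W=(0,m+1]$. For a function or measure on $W$, the subscript $j$ denotes its piece on $(j,j+1]$ moved to $(0,1]$. For example, $S_j(t)=S(j+t)$. Put $T=S_0+\dots+S_m$. On $W$, split the hazard measure into absolutely continuous and singular parts:

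$$d\Lambda=dF/S_-=\lambda\,dt+d\sigma .$$

For $r>0$ and $l=\lceil r\rceil-1$, let $\|g\|_{(r)}$ be the sum of $\|g\|_\infty,\dots,\|g^{(l)}\|_\infty$ and the Hölder constant of order $r-l$ of $g^{(l)}$. Let $\|g\|_{(0)}=\|g\|_\infty$. For $s\ge1$ define

$$\mathcal M(L)=\{F:\ S(m+1)\ge1/L,\ \ \|q\|_{(s)}\le L\text{ on }[0,m]\}.$$

In this model the hazard is an arbitrary periodic measure plus a smooth trend (Lemma 3.1). An example is a lifetime exposed to two independent risks, one from ageing and one seasonal. Constant $q$ corresponds to the almost lack of memory property of Chukova and Dimitrov (1992). Singular excess distributions also occur in extremes of dynamical systems (del Amo, Datseris and Holland (2024)). The condition $F\in\mathcal M(L)$ concerns the whole range of thresholds. It neither implies nor follows from local smoothness of $F$.

Our estimator adds a control variate to the empirical one. Call a function $\psi$ on $W$ *balanced* if $\sum_{j=0}^m\psi_j\equiv0$. Let $\Psi_n$ be the set of balanced $\psi$ such that, for every $j$,

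$$\sup|\psi_j|\le\log\log n,\qquad \mathrm{TV}(\psi_j)\le\frac n{\log^2n},\qquad \sup_{\|g\|_{(s-1)}\le1}\left|\int_0^1\psi_jg\,dt\right|<\frac1{\sqrt n\log n},\tag{1}$$

where TV denotes total variation. Define

$$Q_F(\psi)=p^2\int_W\left(\frac{S_-}{S}1_{(u,u+1]}+\psi\right)^2\frac{S}{S_-^3}\,dF .$$

Since $d(1/S)=d\Lambda/S$, we have

$$Q_F(0)=p^2\int_{(u,u+1]}\frac{d\Lambda}{S}=V(F).\tag{2}$$

Let $G_n$ be the empirical distribution function of the first $n_0=\lceil n/\log n\rceil$ observations. If $G_n(m+1)<1$, put $\hat p=1-H(G_n)$ and choose $\hat\psi\in\Psi_n$ that minimizes $Q_{G_n}$ to within $1/n$. Otherwise put $\hat p=0$ and $\hat\psi=0$. From the other $n_1=n-n_0$ observations, compute the empirical estimator $\widetilde H$ and the number at risk $Y(t)=\#\{i>n_0:X_i\ge t\}$. Let $\check H$ be the point of $[0,1]$ nearest to

$$\widetilde H+\hat p\sum_{i>n_0,\ X_i\in W}\frac{\hat\psi(X_i)}{Y(X_i)}.\tag{3}$$

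This estimator depends only on $u$, $m$ and $s$.

**Theorem 1.2.** *For every $s\ge1$ and $L>1$, uniformly over $F\in\mathcal M(L)$,*

$$nE_F(\check H-H)^2\le\inf_{\psi\in\Psi_n}Q_F(\psi)+o(1)\le V(F)+o(1).$$

For $0\le a\le d<1$, let $\mathcal F(L)$ consist of those $F\in\mathcal M(L)$ that satisfy the following conditions.

- (A1) $\lambda\le L$ on $W$.
- (A2) $\sigma(I)\le L|I|^a$ for every interval $I\subset(0,1]$ of length $|I|>0$.
- (A3) For every $r\in(0,1]$, the support of $\sigma|_{(0,1]}$ can be covered by at most $Lr^{-d}$ closed intervals of length $r$.

The support of $\sigma$ is unknown, and atoms are allowed when $a=0$. Put

$$V^*(F)=V(F)-p^2\int_{(0,1]}\left(\frac1{S_u}-\frac1T\right)d\sigma,\qquad d^*=\frac{2(s-a)}{2s+1-3a}.$$

Then $V^*<V$ whenever $\sigma\ne0$.

Given neighborhoods $\mathcal U_\varepsilon$, we say that the *local minimax constant* is $R$ if the lower and upper limits in $n$ of

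$$\inf_{H_n}\ \sup_{G\in\mathcal U_\varepsilon}\ nE_G\{H_n-H(G)\}^2$$

both tend to $R$ as $\varepsilon\downarrow0$. The infimum is over all estimators. The following is our main result.

**Theorem 1.3.** *Let $s\ge1$ and $0\le a\le d<1$. Let $F\in\mathcal F(L_0)$, with $\lambda$ bounded away from zero on $(u,u+1]$. There is $L_1$ such that, for every $L\ge L_1$, the following hold with $\mathcal U_\varepsilon=\{G\in\mathcal F(L):\|G-F\|_\infty\le\varepsilon\}$.*

(1) *If $d<d^*$, the local minimax constant is $V^*(F)$.*

(2) *If $d>d^*$ and $F$ is continuous, the local minimax constant is $V(F)$.*

*In both cases $\check H$ attains the constant.*

The singular part is the same in every period, so it can be estimated from the pooled risk set $T$ in place of $S_u$. To do this without bias, one must locate its support to precision about $n^{-1/d^*}$. This takes about $n^{d/d^*}$ intervals, and they can be learned from $n$ observations when $d<d^*$. Part (2) shows that no other method avoids this obstacle. The obstacle is not a jump of $V^*$ within the neighborhood, since we prove that $V^*$ is upper semicontinuous on $\mathcal F(L)$ for every $d<1$.

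A first order gain also occurs for smooth densities that are bounded above and below on $W$, if they oscillate quickly. Let $\varphi$ be a positive, nonconstant $C^\infty$ function of period one. Its mean is $\bar\varphi=\int_0^1\varphi$, and its harmonic mean is $\varphi_*=(\int_0^11/\varphi)^{-1}<\bar\varphi$. Let $F^{(n)}$ be the distribution on $(0,\infty)$ with hazard rate $\varphi(Nt)$, where $N=\lceil n^\gamma\rceil$. Then $q$ is constant, and $p=e^{-\bar\varphi}$ and $V=p^{1-u}(1-p)$ do not depend on $n$. Put

$$\omega=\frac{p^u}{1+p+\dots+p^m}.\tag{4}$$

**Theorem 1.4.** *Let $s\ge1$, $0<\gamma<1$ and $L>p^{-m-1}$. Let $\mathcal U_\varepsilon$ consist of the members of $\mathcal M(L)$ within total variation distance $\varepsilon$ of $F^{(n)}$. If $2\gamma(s-1)>1$, the local minimax constant is*

$$V^\dagger=V\left\{\omega+(1-\omega)\frac{\varphi_*}{\bar\varphi}\right\}.$$

*If $2\gamma(s-1)<1$, it is $V$. In both cases $\check H$ attains the constant.*

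We do not settle the cases $d=d^*$ and $2\gamma(s-1)=1$.

Several of our tools come from elsewhere. Pooling over periods in the presence of a trend appears in Helmers and Mangku (2009), for Poisson intensities with a linear trend. Trading variance against a worst case bias is the method of minimax linear estimation, as in Donoho (1994). The harmonic mean enters as it does in one-dimensional homogenization. Randomizing fine structure to put an information bound out of reach is an idea of Ritov and Bickel (1990); see also Robins and Ritov (1997). Here that idea gives an exact constant and a sharp critical dimension.

## 2. Examples

For a Lipschitz curve $q$, that is $s=1$, we have $d^*=2/3$ for every $a$. Since $d^*$ increases with $s$, finitely many atoms and the middle third Cantor measure can be pooled for every $s\ge1$. For $s=2$ and $a=0$ we have $d^*=4/5$. When $a=d$, the condition $d<d^*$ becomes $3d<2s$.

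Next let $X>0$ have constant $\lambda>0$ and periodic $\sigma$. Then $S_j=p^jS_0$, and with $\omega$ as in (4),

$$\frac{V^*}{V}=1-(1-\omega)\frac{p}{1-p}\int_{(0,1]}\frac{d\sigma}{S_0}.$$

For fixed $\sigma\ne0$ this tends to $\omega$ as $\lambda\to0$, and $\omega\to0$ as $u=m\to\infty$. If the support of $\sigma$ avoids the integers and $u\ge1$, then $F$ is $C^\infty$ near $u$ and $u+1$. So even where the formula of Shimokihara and Maesono applies, the ratio $V^*/V$ can be arbitrarily small.

Table 1 treats two cases with $p=0.405$ and $u=m$. In the first, $e^{-\lambda}=0.81$, and an inspection in the middle of each period removes half of the survivors. In the second, $\varphi(y)=\bar\varphi(1+0.8\cos2\pi y)$ and $2\gamma(s-1)>1$, so that $\varphi_*/\bar\varphi=0.6$. The entries are limits computed from the theorems, not simulation results.

Table 1: Local minimax constant divided by $V$.

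| | $m=1$ | $m=2$ | $m=4$ |
|---|---|---|---|
| Periodic inspection | 0.462 | 0.323 | 0.256 |
| Oscillating hazard rate | 0.715 | 0.642 | 0.606 |

## 3. Appendix

Constants $C$ depend only on the parameters of the class. Terms $O(\cdot)$ may also depend on auxiliary functions that are held fixed. When we alter a hazard measure on $W$, we leave it unchanged elsewhere.

We use one standard fact (Fleming and Harrington (1991), Chapters 1 and 2). If $Y$ is the number at risk in a sample from $F$ and $Y^+(t)=Y(t+)$, then $dM=-dY^+-Y\,d\Lambda$ defines a square integrable martingale with

$$d\langle M\rangle=Y\,(S/S_-)\,d\Lambda .\tag{5}$$

**Lemma 3.1.** *If $F\in\mathcal M(L)$, then $\sigma_0=\dots=\sigma_m$, and $\lambda_j-\lambda_u$ has a version with $\|\lambda_j-\lambda_u\|_{(s-1)}\le C$. Moreover $S_j(t-)/S_j(t)=T(t-)/T(t)$ for every $j$.*

PROOF. Put $A=-\log S$. Then $A(v+1)-A(v)=-\log\{1-q(v)\}$, and this function has norm $\|\cdot\|_{(s)}\le C$ because $1-q\ge1/L$. So the measure $dA(v+1)-dA(v)$ on $(0,m]$ has a density with norm $\|\cdot\|_{(s-1)}\le C$. The measures $dA$ and $d\Lambda$ have the same continuous part, and their atoms are related by $e^{-\Delta A}=1-\Delta\Lambda=S/S_-$. All three claims follow. ∎

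**Lemma 3.2.** *If $d<d^*$, then $\inf_{\Psi_n}Q_F\le V^*(F)+o(1)$ uniformly over $\mathcal F(L)$.*

PROOF. Put

$$h=1/\lceil n^{1/(2s-2a)}\rceil,\qquad \delta=h^{1-a}/n\asymp n^{-1/d^*},\qquad n_*=n/\log^3n .$$

The inequality $a<d^*$ is equivalent to $3a<2s$, so $\delta\le h$ for large $n$. Call the intervals $(ih,(i+1)h]$ *blocks*.

Let $A$ be the union of those intervals $(i\delta,(i+1)\delta]\cap(0,1]$ whose $\sigma$-mass is at least $1/n_*$. There are at most $Cn_*$ of them. By (A3) and (A2), for every block $B$,

$$|A|\le Cn_*\delta\to0,\qquad \sigma((0,1]\setminus A)\le\frac{C\delta^{-d}}{n_*}\to0,\qquad |A\cap B|\le Cn_*\delta h^a=\frac{Chn_*}{n}.\tag{6}$$

Define

$$\psi^0_j(t)=1_A(t)\left\{\frac{S_j(t-)}{T(t)}-1_{\{j=u\}}\frac{S_u(t-)}{S_u(t)}\right\},\qquad \psi_j=\psi_j^0-P\psi_j^0 .$$

Here $P$ is the orthogonal projection in $L^2((0,1],dt)$ onto the functions that are polynomials of degree at most $\lceil s\rceil$ on each block. By Lemma 3.1, $\psi^0$ is balanced, and hence so is $\psi$.

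On a block $B$ we have $|Pf|\le Ch^{-1}\int_B|f|$. Thus (6) gives $\sup|P\psi^0_j|\le Cn_*/n\to0$. Also $P\psi_j^0$ vanishes outside $Cn_*$ blocks. Therefore $\sup|\psi_j|\le C$ and $\mathrm{TV}(\psi_j)\le Cn_*$. If $\|g\|_{(s-1)}\le1$, Taylor's theorem and the bound on $P$ give $\|g-Pg\|_\infty\le Ch^{s-1}$. Hence

$$\left|\int\psi_jg\right|=\left|\int\psi_j^0(g-Pg)\right|\le Cn_*\delta h^{s-1}\le\frac{C}{\sqrt n\log^3n}.$$

So $\psi\in\Psi_n$ for large $n$, and $Q_F(\psi)=Q_F(\psi^0)+o(1)$. Finally, by (A1) and (6),

$$\begin{aligned}Q_F(\psi^0)&=p^2\left\{\int_{(0,1]\setminus A}\frac{d\Lambda_u}{S_u}+\sum_j\int_A\frac{S_j}{T^2}\,d\Lambda_j\right\}\\&=p^2\left\{\int_0^1\frac{\lambda_u}{S_u}dt+\int_{(0,1]}\frac{d\sigma}T\right\}+o(1).\end{aligned}$$

By (2), the main term is $V^*(F)$. ∎

**Lemma 3.3.** (1) *Let $S(m+1)\ge1/L$, let $\beta$ be a bounded Borel function vanishing off $W$, and let $F_\epsilon$ have hazard measure $(1+\epsilon\beta)d\Lambda$. For small $|\epsilon|$, the Fisher information of one observation is $I(\beta)+O(\epsilon)$, and $\partial_\epsilon H(F_\epsilon)=D(\beta)+O(\epsilon)$, where*

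$$I(\beta)=\int_W\beta^2\frac{S_-}{S}\,dF,\qquad D(\beta)=p\int_{(u,u+1]}\beta\frac{S_-}{S}\,d\Lambda .$$

*The remainders depend only on $L$ and $\sup|\beta|$.*

(2) *For each $n$, let $P_{n,\tau}$, $|\tau|\le\tau_0$, be equivalent laws whose log likelihood ratios have bounded continuous derivatives in $\tau$. Suppose that, uniformly in $\tau$,*

- *the Fisher information of $P_{n,\tau}$ is at most $I+o(1)$;*
- *the target satisfies $\sqrt n(H_{n,\tau}-H_{n,0})=D\tau+o(1)$;*
- *the law of the data is within $o(1)$ in total variation of the image of $P_{n,\tau}$ under a Markov kernel that does not depend on $\tau$.*

*Then every sequence of estimators satisfies*

$$\liminf_n\ \sup_\tau\ nE_\tau(H_n-H_{n,\tau})^2\ge\frac{D^2}{I+\pi^2/\tau_0^2}.$$

PROOF. (1) The atoms of $\Lambda$ in $W$ are at most $1-1/L$, so $F_\epsilon$ is well defined. The product formula for a survival function gives

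$$\partial_\epsilon\log S_\epsilon(t)=-\int_{(0,t]}\frac{\beta\,d\Lambda}{1-(1+\epsilon\beta)\Delta\Lambda},$$

which yields $D(\beta)$. The likelihood ratio is $\{1+\epsilon\beta(X)\}S_\epsilon(X-)/S(X-)$. Its logarithmic derivative at $0$ is $\int\beta(S_-/S)dM$ for a sample of size one, so (5) yields $I(\beta)$. The first two derivatives in $\epsilon$ of these logarithms are uniformly bounded, which gives the remainders.

(2) For large $n$, truncating $\sqrt n(H_n-H_{n,0})$ at $\pm(|D|\tau_0+1)$ does not increase the loss, and it makes the loss bounded. At a cost of $o(1)$ we may then replace the scaled target by $D\tau$ and the law of the data by the image of $P_{n,\tau}$. Jensen's inequality removes the Markov kernel.

The van Trees inequality (Gill and Levit (1995)) bounds the Bayes risk for $\tau$ from below by the reciprocal of the sum of the mean Fisher information and the information of the prior. Apply it with the prior $\tau_0^{-1}\cos^2(\pi\tau/2\tau_0)$, whose information is $\pi^2/\tau_0^2$. ∎

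**Proof of Theorem 1.1.** Put

$$A_i=\int1\{u+hz<X_i\le u+hz+1\}k(z)dz,\qquad B_i=\int1\{X_i>u+hz\}k(z)dz .$$

Then $0\le A_i\le B_i\le1$ and $\widehat H=\bar A/\bar B$, where bars denote sample means. Let $b=EB_1\to S(u)$, $H^h=EA_1/b$ and $Z_i=A_i-H^hB_i$. Expanding $q$ to second order and $S$ to first order,

$$\begin{aligned}H^h-H&=\frac1b\int\{q(u+hz)-q(u)\}S(u+hz)k(z)dz\\&=\frac{\mu_2h^2}2\left\{q''(u)-\frac{2q'(u)F'(u)}{S(u)}\right\}+o(h^2).\end{aligned}$$

The following identity holds even when $\bar B=0$:

$$\widehat H-H^h=\bar Z/b+(\widehat H-H^h)(1-\bar B/b).$$

Since $|\widehat H-H^h|\le1$, it shows that $\widehat H-H^h$ is $O(n^{-1/2})$ in $L^4$. Its last term is therefore $O(n^{-1})$ in $L^2$.

The relation $S(v+1)=\{1-q(v)\}S(v)$ shows that $F$ is continuous at $u+1$ as well as at $u$. Dominated convergence then gives $EZ_1^2\to S(u)H(1-H)$. As $EZ_1=0$, the theorem follows. ∎

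**Proof of Theorem 1.2.** We first check that $\hat\psi$ can be chosen measurably. Given $\psi\in\Psi_n$, put $\psi_j(0)=\psi_j(0+)$. Interpolate the $\psi_j$ linearly on common finite grids that increase to a dense set containing $0$, $1$ and all discontinuities. The interpolants converge boundedly and pointwise. They eventually lie in $\Psi_n$, because the last inequality in (1) is strict. Since $C[0,1]^{m+1}$ is separable, one countable subset of $\Psi_n$ gives the infimum of every $Q_G$. We take its first qualifying element.

*The first subsample.* Put $b_n=\log\log n$ and

$$Z=\sup\left\{\left|\int_Wf\,d(G_n-F)\right|:\ |f|\le1,\ \mathrm{TV}(f)\le\frac{n}{\log^2n}\right\}.$$

Cutting at the $i/J$-quantiles divides $W$ into at most $2J$ intervals, each a single point or of $F$-mass at most $1/J$. Bounding $f$ by its supremum and infimum on each interval $I$ gives

$$Z\le Z':=\sum_I|G_n(I)-F(I)|+\frac{n}{J\log^2n}.$$

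The sum has mean at most $(2J/n_0)^{1/2}$. With $J=\lceil n/\log^{5/3}n\rceil$ we get $EZ'\le C\log^{-1/3}n$.

Let $\mathcal E=\{\|G_n-F\|_\infty\le n^{-1/4}\}$. The inequality $P(\|G_n-F\|_\infty>t)\le2e^{-2n_0t^2}$ (Massart (1990)) gives $P(\mathcal E^c)=o(n^{-2})$. On $\mathcal E$, the integrands of $Q_{G_n}(\psi)$ and $Q_F(\psi)$ differ by at most $Cb_n^2n^{-1/4}$. The latter integrand, divided by $Cb_n^2$, is one of the functions allowed in $Z$. Thus $\sup_{\Psi_n}|Q_{G_n}-Q_F|\le Cb_n^2(n^{-1/4}+Z')$ on $\mathcal E$, and

$$E[Q_F(\hat\psi);\mathcal E]\le\inf_{\Psi_n}Q_F+o(1).\tag{7}$$

*The second subsample.* Condition on a first subsample in $\mathcal E$. The product rule gives $d(Y^+/S)=-dM/S$. When $Y(m+1)>0$, it follows that

$$\widetilde H-H=\frac{S(u+1)}{Y^+(u)}\int_{(u,u+1]}\frac{dM}S .$$

The error of (3) is then

$$\int_W\frac{\Phi\,1\{Y>0\}}{Y}\,dM+\hat p\int_W\hat\psi\,d\Lambda,\qquad \Phi=\frac{S(u+1)\,Y}{Y^+(u)\,S}1_{(u,u+1]}+\hat p\hat\psi .\tag{8}$$

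By balance, Lemma 3.1 and (1),

$$\left|\int_W\hat\psi\,d\Lambda\right|=\left|\sum_j\int_0^1\hat\psi_j(\lambda_j-\lambda_u)dt\right|\le\frac C{\sqrt n\log n}.$$

The process $\Phi$ is predictable and bounded by $1+b_n$. By (5), the stochastic integral in (8) has second moment

$$E\int_W\Phi^2\,\frac{1\{Y>0\}}{Y}\,\frac{S}{S_-^2}\,dF .$$

Outside an event of probability $o(n^{-2})$ we have $\|Y/n_1-S_-\|_\infty\le n^{-1/4}$. In that case $\Phi$ is within $Cb_nn^{-1/4}$ of $p\{(S_-/S)1_{(u,u+1]}+\hat\psi\}$. So $n_1$ times the second moment is at most $Q_F(\hat\psi)+Cb_n^2n^{-1/4}$.

Truncation to $[0,1]$ does not increase the error. After truncation, the events $\mathcal E^c$ and $\{Y(m+1)=0\}$ contribute $o(1/n)$ to the risk. Now use (7), $n_1/n\to1$ and $\inf Q_F\le Q_F(0)=V(F)\le L$. ∎

**Proof of Theorem 1.3 (1).** *Upper bound.* By Theorem 1.2 and Lemma 3.2, it is enough to show that $V^*$ is upper semicontinuous on $\mathcal F(L)$. Let $c_G\ge0$ be the function $p^2(1/S_u-1/T)$ computed from $G$. Given $\eta>0$, (A3) provides a finite union of intervals $E\subset(0,1]$ with $|E|\le\eta$ that carries the singular part of $F$ on $(0,1]$. By (A1),

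$$V(G)-V^*(G)\ge\int_E\frac{c_G}{1-G_-}\,dG-C\eta .$$

As $\|G-F\|_\infty\to0$, the integrand converges uniformly to a function of bounded variation. The integral therefore tends to $\int_Ec_F\,d\Lambda\ge V(F)-V^*(F)$. Since $V(G)\to V(F)$ and $\eta$ is arbitrary, $\limsup V^*(G)\le V^*(F)$.

*Lower bound.* This step holds for every $d<1$. Fix $g\in C_c^\infty(u,u+1)$. Let $\beta(j+t)=1/T(t-)$ for $t$ in the support of $\sigma|_{(0,1]}$, which is Lebesgue null. Elsewhere let $\beta=g/\lambda$, with $\beta=0$ where $g=0$.

In Lemma 3.3 (1), the perturbed singular part is still periodic. Hence the curve $q_\epsilon$ of $F_\epsilon$ satisfies

$$1-q_\epsilon(v)=c_\epsilon\{1-q(v)\}\exp\left(-\epsilon\int_v^{v+1}g\right),\tag{9}$$

where $c_\epsilon\to1$ does not depend on $v$. So $F_\epsilon\in\mathcal F(2L_0)$ for small $|\epsilon|$. By Lemma 3.1,

$$I(\beta)=\int\frac{g^2S}{\lambda}dt+\int_{(0,1]}\frac{d\sigma}T,\qquad D(\beta)=p\left\{\int g\,dt+\int_{(0,1]}\frac{d\sigma}T\right\}.$$

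Apply Lemma 3.3 (2) with $\epsilon=\tau/\sqrt n$. Then let $\tau_0\to\infty$ and $g\to\lambda/S$ in $L^2(u,u+1)$. The bound tends to $V^*(F)$. ∎

**Proof of Theorem 1.3 (2).** The upper bound follows from Theorem 1.2 and the continuity of $V$. If $\sigma=0$, the preceding lower bound already equals $V$. So let $\mu=\sigma((0,1])>0$. We replace $\sigma$ by a random singular measure whose fine structure gives almost no information about a smooth perturbation.

*Step 1: Scales.* The condition $d>d^*$ is equivalent to $d(1-a)/(1-d)>2(s-a)$. Put $a'=a$ if $a>0$. If $a=0$, take $a'\in(0,d]$ sufficiently small. In either case

$$\zeta:=\frac{1-a'}{1-d}-(1-a)>2(s-a).$$

Choose $\alpha$ with $1/\zeta<\alpha<1/(2s-2a)$. Put $\eta=\alpha\zeta-1>0$, and fix an integer $K>\max(1,1/\eta)$. Let

$$h=\frac1{\lceil n^\alpha\rceil},\qquad J=\lceil h^{-a'}\rceil,\qquad \ell=\frac h{\lceil h^{-(d-a')/(1-d)}\rceil}.$$

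Then

$$Jh\asymp\ell^{1-d},\qquad \ell h^{a-1}\asymp n^{-1-\eta},\qquad h^{a-s}=o(\sqrt n).\tag{10}$$

Divide $(0,1]$ into *blocks* of length $h$, and each block into *cells* of length $\ell$.

*Step 2: The random singular part.* For $1\le i\le J$, let $t_i$ be the smallest point with $\sigma((0,t_i])=\mu i/J$. It lies in the support of $\sigma$. Spread mass $\mu/J$ uniformly over the block containing $t_i$, and let $\rho$ be the sum of these $J$ densities.

An interval $I$ contains at most $1+J\sigma(I)/\mu$ of the $t_i$, and $1/J\le h^a$. So the blocks that meet an interval of length $r\ge h$ have total $\rho$-mass at most $Cr^a$. In particular $\rho\le Ch^{a-1}$. Also $\rho\,dt\to\sigma$ weakly, and the distribution functions converge uniformly because $\sigma$ has no atoms.

Let $\nu$ be the natural probability measure on the symmetric Cantor set in $[0,1]$ with contraction ratio $2^{-1/d}$. It satisfies $\nu(I)\le C|I|^d$, and its support is covered by $Cr^{-d}$ intervals of length $r$. For each cell $c$ and each $l\le K$, rotate $\nu$ modulo one by an independent uniform variable $U_{c,l}$ and map the result affinely onto $c$. Call this measure $\nu_{c,l}$. Its mean is the uniform law on $c$. Put

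$$\sigma_U=\sum_c\left(\int_c\rho\right)\frac1K\sum_{l=1}^K\nu_{c,l}.$$

For every $U$ we have the following bounds, up to a factor $C$.

| Range of $r$ | Mass of an interval of length $r$ | Covering number of the support |
|---|---|---|
| $h\le r\le1$ | $r^a$ | $r^{-d}$ |
| $\ell\le r\le h$ | $rh^{a-1}$ | $Jh/r$ |
| $r\le\ell$ | $\ell h^{a-1}(r/\ell)^d$ | $K(Jh/\ell)(\ell/r)^d$ |

The first covering bound holds because the support lies within distance $h$ of the support of $\sigma$. By (10) and $a\le d<1$, each mass is at most $Cr^a$ and each covering number is at most $Cr^{-d}$. Thus $\sigma_U$ satisfies (A2) and (A3) with a constant independent of $n$ and $U$. Extend $\rho$ and $\sigma_U$ periodically to $W$.

*Step 3: The alternatives.* Fix $g,w\in C_c^\infty(u,u+1)$. Fix also a smooth function $\kappa$ of period one that takes values in $[0,1]$ and vanishes near the integers. Put

$$g_n(t)=g(t)+w(t)\kappa(t/h)\rho(t),\qquad \lambda^\tau=\lambda+\tau g_n/\sqrt n,\qquad|\tau|\le\tau_0 .$$

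Since $\rho$ is constant on blocks, $g_n$ is smooth and $\|g_n\|_{(s-1)}=O(h^{a-s})=o(\sqrt n)$. In particular $\lambda^\tau\to\lambda$ uniformly, and $\lambda^\tau\ge0$ for large $n$.

Let $F_{\tau,U}$ have hazard measure $\lambda^\tau dt+d\sigma_U$ on $W$. Both $\sigma$ and $\sigma_U$ are continuous, with mass $\mu$ per period. So the curve of $F_{\tau,U}$ is given by (9) with $c_\epsilon=1$ and with $\tau g_n/\sqrt n$ in place of $\epsilon g$. It follows that $F_{\tau,U}\in\mathcal F(L_1)$ for large $n$, where $L_1\ge2L_0$ depends only on $m,s,a,d,L_0$. Also $\|F_{\tau,U}-F\|_\infty\to0$ uniformly in $\tau$ and $U$.

The target $H_{n,\tau}=H(F_{\tau,U})$ does not depend on $U$, and

$$\sqrt n(H_{n,\tau}-H_{n,0})=D\tau+o(1),\qquad D=p\left\{\int g\,dt+\int_0^1\kappa\,dt\int w\,d\sigma\right\}.\tag{11}$$

It is therefore enough to bound the risk when the data have the mixture law $E_UF_{\tau,U}^{\otimes n}$.

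*Step 4: Reduction to a simpler experiment.* Let $\bar F_\tau$ have hazard rate $\lambda^\tau+\rho$ on $W$, with survival function $\bar S_\tau$. Given $U$, generate a sample in three stages.

1. Draw $\xi_1,\dots,\xi_n$ independently from $\bar F_\tau$.
2. Independently mark each $\xi_i\in W$ with probability $\pi_\tau(\xi_i)$, where $\pi_\tau=\rho/(\lambda^\tau+\rho)$. Give each marked point an independent uniform color in $\{1,\dots,K\}$.
3. Replace a marked point of color $l$ in $j+c$ by $j$ plus an independent draw from $\nu_{c,l}$.

The survival functions of $\bar F_\tau$ and $F_{\tau,U}$ agree outside $W$ and at the endpoints of every $j+c$. By (10), each $j+c$ has hazard mass $O(n^{-1-\eta})$. So one output point has density $1+O(n^{-1-\eta})$ with respect to $F_{\tau,U}$. The whole output is thus within $O(n^{-\eta})$ of $F_{\tau,U}^{\otimes n}$ in total variation.

Link two indices if their points are both marked, have the same color, and lie in the same cell modulo one. Let $\Pi$ be the resulting partition of $\{1,\dots,n\}$, in which unmarked points are singletons.

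Now average over $U$, conditionally on the marks, the colors and the intervals $j+c$ containing the points. Different classes of marked points use independent rotations. In particular, a marked singleton is replaced by an independent uniform point of its interval $j+c$. Before replacement it had density proportional to $\bar S_\tau$ on that interval, independently of the other points. This law is within $O(n^{-1-\eta})$ of the uniform law. So leaving all singletons unmoved changes the law of the output by $O(n^{-\eta})$.

After this change, the output can be generated from $(\xi,\Pi)$ without knowing $\tau$ or the marks. One keeps the singletons and redraws each larger class using its own fresh rotation.

Let $p_c=O(n^{-1-\eta})$ be the probability that $\xi_1$ lies in $\bigcup_{j=0}^m(j+c)$. The probability that some cell receives more than $K$ points is at most

$$\sum_c(np_c)^{K+1}=O(n^{1-K\eta})\to0 .$$

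Redefine $\Pi$ by deleting all links in such cells, and let $P_{n,\tau}$ be the law of $(\xi,\Pi)$. The third condition of Lemma 3.3 (2) now holds.

*Step 5: Fisher information.* The information of $P_{n,\tau}$ is that of $\xi$ plus the mean conditional information of $\Pi$ given $\xi$. For the first part, use Lemma 3.3 (1) at $\bar F_0$ with the uniformly bounded function $\beta=g_n/(\lambda+\rho)$. By the Cauchy–Schwarz inequality, this part is, up to $o(1)$,

$$\int_u^{u+1}\frac{g_n^2\bar S_0}{\lambda+\rho}\,dt\le\int_u^{u+1}\left(\frac{g^2}\lambda+w^2\rho\right)\bar S_0\,dt\ \longrightarrow\ I:=\int\frac{g^2S}\lambda\,dt+\int w^2S\,d\sigma .\tag{12}$$

Given $\xi$, the restrictions $\Pi_c$ of $\Pi$ to different cells are independent. The restriction $\Pi_c$ is nonrandom unless $\rho>0$ on $c$ and $c$ receives between $2$ and $K$ points. For such a cell, take any partition $\varpi$ of its indices, and let $A$ be the union of the classes with at least two elements. Then

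$$P_\tau(\Pi_c=\varpi\mid\xi)=r_\tau\prod_{i\in A}\pi_\tau(\xi_i),$$

where $r_\tau$ is the conditional probability of $\varpi$ given that all of $A$ is marked.

There are at most $K$ classes. Whatever the other marks are, giving each class its own color produces $\varpi$. Hence $r_\tau\ge K^{-K}$. Moreover, $r_\tau$ is affine in each $\pi_\tau(\xi_i)$, $i\notin A$, with slope at most one in absolute value. Finally,

$$|\partial_\tau\log\pi_\tau|=\frac{|g_n|}{\sqrt n\,(\lambda^\tau+\rho)}=O(n^{-1/2}).$$

So the conditional score of $\Pi_c$ is $O(n^{-1/2})$, and its information is $O(1/n)$. The expected number of cells with at least two points is at most $\sum_c(np_c)^2=O(n^{1-\eta})$. The partition therefore adds only $O(n^{-\eta})$ to the information.

By (11), (12) and Lemma 3.3 (2), for every $\varepsilon>0$ the lower limit of the scaled minimax risk is at least $D^2/(I+\pi^2/\tau_0^2)$. Let $\tau_0\to\infty$ and $\int_0^1\kappa\to1$. On $(u,u+1)$, let $g\to\lambda/S$ in $L^2(dt)$ and $w\to1/S$ in $L^2(\sigma)$. The bound tends to $p^2\int_{(u,u+1]}d\Lambda/S$, which is $V(F)$ by (2). ∎

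**Proof of Theorem 1.4.** Here $S_j=p^jS_0$, and $S_j(t)\to p^{j+t}$ uniformly. Put $\omega_j=S_j/T=p^{j-u}\omega$ and $\chi=1-\varphi_*/\varphi$. The function $\chi$ has mean zero. Fix $w\in C_c^\infty(0,1)$ with $0\le w\le1$. Below, $w\to1$ means convergence in $L^1$, taken after $n\to\infty$.

Suppose that $2\gamma(s-1)>1$, and put

$$\psi_j(t)=(\omega_j-1_{\{j=u\}})\,w(t)\chi(Nt).$$

This $\psi$ is balanced and bounded, with total variation $O(N)$. If $\|g\|_{(s-1)}\le1$, the periodic extension of $wg$ has Fourier coefficients $O(|i|^{1-s})$ at frequencies $i\neq0$. The Fourier series of $\chi$ converges absolutely and has no constant term. Hence $\int\psi_jg=O(N^{1-s})$ uniformly in $g$, and $\psi\in\Psi_n$ for large $n$.

Since $\psi$ is bounded, $Q_G(\psi)=Q_{F^{(n)}}(\psi)+O(\varepsilon)$ on $\mathcal U_\varepsilon$. Up to an error $O(\int|1-w|)$, the value $Q_{F^{(n)}}(\psi)$ is

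$$p^2\int_0^1\left\{\omega\varphi(Nt)+(1-\omega)\frac{\varphi_*^2}{\varphi(Nt)}\right\}\frac{dt}{S_u(t)}\ \longrightarrow\ V^\dagger .\tag{13}$$

Theorem 1.2 now gives the upper bound.

For the lower bound take

$$\beta(j+t)=p^{-u-t}\left[\omega\chi(Nt)+1_{\{j=u\}}w(t)\{1-\chi(Nt)\}\right].$$

Then $\beta\lambda$ is a bounded periodic function plus a fixed member of $C_c^\infty(u,u+1)$. So (9) holds, and the perturbed laws lie in $\mathcal U_\varepsilon$ for $\epsilon=\tau/\sqrt n$ and large $n$. As $w\to1$, the computation in (13) gives $I(\beta)\to V^\dagger/p^2$, while

$$D(\beta)\to p\{\omega(\bar\varphi-\varphi_*)+\varphi_*\}\int_0^1p^{-u-t}dt=V^\dagger/p .$$

Lemma 3.3 gives the lower bound $V^\dagger$.

Suppose next that $2\gamma(s-1)<1$. Take $\beta(j+t)=1_{\{j=u\}}w(t)p^{-u-t}$. Then $\|\beta\lambda\|_{(s-1)}=O(N^{s-1})=o(\sqrt n)$, so the perturbed laws again lie in $\mathcal U_\varepsilon$. As $w\to1$, we have $I(\beta)\to V/p^2$ and $D(\beta)\to V/p$. Lemma 3.3 gives the lower bound $V$, and Theorem 1.2 gives the matching upper bound. ∎

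## References

Azzalini, A. (1981). A note on the estimation of a distribution function and quantiles by a kernel method. *Biometrika*, Vol.68, 326-328

Chukova, S. and Dimitrov, B. (1992). On distributions having the almost-lack-of-memory property. *J. Appl. Probab.*, Vol.29, 691-698

del Amo, I., Datseris, G. and Holland, M. (2024). Limitations of the Generalized Pareto Distribution-based estimators for the local dimension. arXiv:2411.14297

Donoho, D.L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.*, Vol.22, 238-270

Fleming, T.R. and Harrington, D.P. (1991). *Counting Processes and Survival Analysis*. Wiley

Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli*, Vol.1, 59-79

Golubev, G.K. and Levit, B.Y. (1996). On the second order minimax estimation of distribution functions. *Math. Methods Statist.*, Vol.5, 1-31

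Helmers, R. and Mangku, I.W. (2009). Estimating the intensity of a cyclic Poisson process in the presence of linear trend. *Ann. Inst. Statist. Math.*, Vol.61, 599-628

Massart, P. (1990). The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. *Ann. Probab.*, Vol.18, 1269-1283

Moriyama, T. (2024a). Comparative study on excess distribution estimation in iid settings. *Comm. Statist. Theory Methods*

Moriyama, T. (2024b). On tail inference in iid settings with nonnegative extreme value index. arXiv:2409.00906

Ritov, Y. and Bickel, P.J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.*, Vol.18, 925-938

Robins, J.M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statist. Med.*, Vol.16, 285-319

Shimokihara, A. and Maesono, Y. (2018). Asymptotic mean squared error of kernel estimator of excess distribution function. *Bulletin of Informatics and Cybernetics*, Vol.50, 51-64
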